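# The Price of Singularity Avoidance in Signed-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signed-quadratic system with $n$ actuators, $m$ task components and redundancy $r=n-m$ loses rank when too many actuators stop together. Confining the state to one orthant prevents this, but wastes power. This work bounds the part of that waste which no continuous allocator can remove. Effort is the sum of the $p$-th powers of the thrust magnitudes, with $1<p<\infty$; aerodynamic power corresponds to $p=3/2$. For $m<n<2m$ and every full-rank allocation matrix, each continuous static allocator that avoids rank loss exceeds the minimum effort, in the worst case, by a factor of at least

$$\left(1+\Big(\frac{2m-n}{2(n-m)}\Big)^{1/(p-1)}\right)^{p-1}.$$

For $p=2$ the factor is $n/(2r)$. The allocators of a given system approach this bound if and only if the system splits into $r$ minimally redundant subsystems of equal size, each with a null vector of entries $\pm1$. The bound is sharp over all matrices exactly when $r$ divides $n$. For $r=1$, the optimal factor is computed for every system whose null vector has no zero entry. For these systems and $p=2$, the orthogonal sections of the extremal orthants cost at least twice the optimum.

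## I. Introduction

Control allocation selects, for each commanded task, one of the many actuator states that produce it [3]. For propellers, thrust is the signed square of the speed, so a stopped propeller has no first-order authority. An allocator with bounded speed derivatives must therefore keep enough propellers turning to span the task space. Doing so generally requires internal thrust, which contributes nothing to the task.

Franchi [1] described the geometry of this problem for one degree of redundancy. The manifolds orthogonal to the fibers are the level sets of a logarithmic potential, the orthants are arranged in layers, and each level set in an extremal orthant gives a smooth global right inverse. Franchi and Mizzoni [2] extended the foliation to arbitrary redundancy. In [4] they repaired the pseudoinverse near reversals that preserve rank. Using the Poincaré–Miranda theorem, they also excluded sign-preserving local repairs when linearly independent actuators stop and rank is lost. Their global remedy is again a fixed orthant, which they note can be far from minimum effort. Their lower bound on the deviation from the pseudoinverse depends on a rate limit and vanishes as that limit is relaxed. On the design side, Tognon and Franchi [5] used null vectors with equal entries to share the internal thrust among unidirectional propellers.

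These results leave open whether the extra effort is a defect of the constructions or a property of the actuation map. This work asks: *how much power must any singularity-free allocator waste, and which systems waste the least?* To our knowledge, no such bound over all singularity-free allocators was previously available.

The scope is as follows. The model is static, allocators are continuous, and no rate limit is imposed. Overheads are worst-case values, measured against the minimum effort of the same system. Designs range over all full-rank matrices, whether or not a given airframe can realize them.

The contributions are:

1. *Exact Price under Minimal Redundancy:* For $r=1$ and a null vector without zero entries, the least overhead is determined by the two smallest entries of that vector. It is approached within the two outermost layers (Theorem 1).
2. *Universal Lower Bound:* For every redundancy and every $\ell<m$, the overhead of allocators that stop at most $\ell$ actuators at once is bounded below by an explicit function of $(\ell+r)/n$ (Theorem 2).
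3. *Classification of the Optimal Designs:* All equality cases are determined (Theorem 3). For singularity avoidance with $r<m$, they are the direct sums of equal, balanced, minimally redundant systems (Theorem 4).
4. *Smooth Realization:* Every overhead above the least one is achieved, up to an arbitrarily small idle effort, by a smooth global right inverse with bounded derivative (Proposition 1).

The lower bound combines Borsuk's theorem [6] with a thresholding of null vectors. Odd maps of spheres are a standard tool for nonlinear widths [7], where Siegel [8] builds them from ordered coordinates. Shrinkage between two thresholds appears in statistics [9].

Section II defines the price. Section III constructs allocators, and Section IV gives the topological obstruction. Section V proves the universal bound, and Section VI classifies its equality cases. Sections VII and VIII summarize and conclude.

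## II. Actuation Model and Effort

**Definition 1 (Actuation Map and Regular Outputs).** Let $A\in\mathbb R^{m\times n}$ have columns $a_i$, and set $g(v)=v\odot|v|$. The *actuation map* is $f(v)=Ag(v)$, and $x=g(v)$ is the *output*. Actuator $i$ is *stopped* if $x_i=0$. The output is *regular* if the columns of the non-stopped actuators span $\mathbb R^m$.

**Assumption 1 (Surjectivity and Redundancy).** $\operatorname{rank}A=m\ge1$ and $r=n-m\ge1$. The exponent $p\in(1,\infty)$ is fixed.

Write $K=\ker A$. The *fiber* over $w$ is the affine space $A^{-1}(w)$. For an index set $I$, the restriction of $x$ is $x_I$, the indicator vector is $\mathbf 1_I$, and the complement is $I^c$.

The Jacobian is $J_f(v)=2A\operatorname{diag}(|v_i|)$, so it has full rank exactly at regular outputs. Equivalently, no nonzero vector of $K^\perp=\operatorname{im}A^T$ is supported on the stopped actuators. A regular output has at most $r$ stopped actuators. The converse holds if $A$ is in *general position*, meaning that every $m$ columns are independent.

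**Definition 2 (Effort, Overhead and Price).** Set

$$E(x)=\sum_i|x_i|^p,\qquad \Gamma(w)=\min_{Ax=w}E(x),\qquad \mathcal T=\{w:\Gamma(w)\le1\}.$$

A *section* is a continuous map $s:\mathcal T\to\mathbb R^n$ with $As(w)=w$. Its *overhead* is $\max_{\mathcal T}E(s(w))$.

- The *price* $\Pi(A)$ is the infimum of the overheads of sections with only regular values.
- The *$\ell$-stop price* $\Pi_\ell(A)$ is the same infimum over sections that never stop more than $\ell$ actuators at once.

An empty infimum is $+\infty$.

The overhead is thus the budget needed to serve every task that a unit budget could serve. Both prices are at least $1$, depend only on $K$, and are unchanged when columns of $A$ change sign. Moreover $\Pi(A)\ge\Pi_r(A)$, with equality in general position. The number $\Pi_0(A)$ is the price of remaining in one open orthant.

The function $\Gamma^{1/p}$ is a norm. Every section has the *radial extension*

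$$\bar s(w)=\nu(w)\,s\big(w/\nu(w)\big),\qquad \nu(w)=\max\{1,\Gamma(w)^{1/p}\},\tag{1}$$

which is a right inverse of $A$ on $\mathbb R^m$ with the same sets of stopped actuators. All results are expressed through

$$\kappa(\beta)=\left(1+\Big(\frac{1-\beta}{\beta}\Big)^{1/(p-1)}\right)^{p-1},\qquad 0<\beta\le1.\tag{2}$$

This function is strictly decreasing, with $\kappa(1)=1$. For $p=2$ it equals $1/\beta$.

**Remark 1 (Physical Interpretation).** For $p=3/2$, the effort $\sum_i|v_i|^3$ is the usual model of aerodynamic power, and $\Gamma$ is the infimal allocation cost of [10]. Positive weights in $E$ can be absorbed into the columns of $A$, so the lower bounds also cover unequal rotors.

The next result shows that requiring smoothness does not change the price. The last step of its proof is a global form of the null-space deformation of [4].

**Proposition 1 (Smooth Realization).** *If $P>\Pi(A)$ and $\varepsilon>0$, there is a $C^\infty$ right inverse $\sigma:\mathbb R^m\to\mathbb R^n$ of $f$, with bounded derivative, such that*

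$$E\big(g(\sigma(w))\big)\le P\,\Gamma(w)+\varepsilon\quad\text{for all }w.\tag{3}$$

*Conversely, if a differentiable right inverse of $f$ satisfies (3) for some $P\ge0$ and some finite $\varepsilon$, then $P\ge\Pi(A)$.*

*Proof.* For the converse, $J_f(\sigma)D\sigma$ is the identity, so $g\circ\sigma$ has regular values. The section $w\mapsto\lambda g(\sigma(w/\lambda))$ has overhead at most $P+\lambda^p\varepsilon$. Let $\lambda\downarrow0$.

For the first claim, take a regular section with overhead below $P$. Approximate it uniformly by a polynomial map $q$, and put $s_1(w)=q(w)+A^+(w-Aq(w))$. Regular outputs form an open set, so a close approximation gives a regular section $s_1$ with overhead $P_1<P$. By compactness, there is $\delta>0$ such that:

- for every $w\in\mathcal T$, the columns with $|s_{1,i}(w)|>4\delta$ span $\mathbb R^m$;
- $P_1^{1/p}+3\delta n^{1/p}\le P^{1/p}$.

The extension $\bar s_1$ is globally Lipschitz and keeps the first property. Convolve it with a smooth even kernel of unit mass and small support. The result $x(w)$ is smooth, has bounded derivative, satisfies $Ax(w)=w$, and is within $\delta$ of $\bar s_1(w)$ in each entry.

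Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-2,2]$ and to $1$ outside $[-3,3]$. For $0<\eta\le\delta/3$, define

$$M=\operatorname{diag}\big(\zeta(x_i/\delta)\big),\qquad y_i=\zeta(x_i/\eta)^2x_i,\qquad s_2=y+MA^T(AMA^T)^{-1}A(x-y).$$

The columns with $|x_i|>3\delta$ span, so $AMA^T$ is uniformly positive definite. Hence $s_2$ is smooth with bounded derivative, and $As_2=w$. Since $\|x-y\|_\infty\le3\eta$, we may fix $\eta$ so that $\|s_2-y\|_\infty\le\delta/2$.

Put $\sigma=g^{-1}\circ s_2$. Where $|x_i|<2\delta$, we have $\sigma_i=\zeta(x_i/\eta)\operatorname{sign}(x_i)\sqrt{|x_i|}$. Where $|x_i|>\delta$, we have $|s_{2,i}|>\delta/2$. In both regions $\sigma_i$ is smooth with bounded derivative.

Finally, $\|s_2-\bar s_1\|_\infty\le3\delta$ gives $E(s_2)\le P\max\{1,\Gamma\}$. Replacing $\sigma(w)$ by $\sqrt\lambda\,\sigma(w/\lambda)$, with $P\lambda^p\le\varepsilon$, yields (3). ∎

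## III. Block Designs and Budget Sections

**Definition 3 (Block Designs).** The matrix $A$ is a *block design* if $K$ has a basis $b^1,\dots,b^r$ whose supports $N_1,\dots,N_r$ partition $\{1,\dots,n\}$. The block sizes are $n_\alpha=|N_\alpha|$. The design is *balanced* if all nonzero entries of these vectors can be chosen to be $\pm1$.

After a linear change of task coordinates, a block design is a direct sum of $r$ systems with one degree of redundancy each.

For a vector $b$, let $\beta_k(b)$ be the fraction of $E(b)$ contributed by its $k$ nonzero entries of smallest modulus. For a balanced block, $\beta_k(b^\alpha)=k/n_\alpha$.

**Lemma 1 (Effort of Outputs with Nonpositive Entries).** *Let $b$ have positive entries, and let $y=x+\lambda b$ with $\lambda\ge0$. If $y$ has at least $k\ge1$ nonpositive entries, then $E(y)\le\kappa(\beta_k(b))E(x)$.*

*Proof.* Let $I$ index the nonpositive entries, and set $\beta=E(b_I)/E(b)\ge\beta_k(b)$. The triangle inequality gives

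$$\|y_{I^c}\|_p\le\|x_{I^c}\|_p+\Big(\frac{1-\beta}{\beta}\Big)^{1/p}\lambda\|b_I\|_p .$$

Hölder's inequality for two terms then gives $E(y_{I^c})\le\kappa(\beta)\big(E(x_{I^c})+\lambda^pE(b_I)\big)$.

For $i\in I$ we have $|x_i|=|y_i|+\lambda b_i$, so $E(y_I)+\lambda^pE(b_I)\le E(x_I)$. Since $\kappa(\beta)\ge1$, the two estimates imply $E(y)\le\kappa(\beta)E(x)$. Finally, $\kappa$ is decreasing. ∎

An allocator that deliberately spends slightly more than this amount therefore cannot stop $k$ actuators.

**Proposition 2 (Budget Sections).** *Let $A$ be a block design, let $1\le k_\alpha\le n_\alpha$ be integers, and put $\beta=\min_\alpha\beta_{k_\alpha}(b^\alpha)$. For every $\varepsilon>0$ there is a section $s$ of overhead $\kappa(\beta)+r\varepsilon$ such that, for each $w$ and $\alpha$, at most $k_\alpha-1$ indices $i\in N_\alpha$ satisfy $s_i(w)b_i^\alpha\le0$. If all $k_\alpha\le2$, this section is regular.*

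*Proof.* Change signs so that each $b^\alpha$ is positive on its support. Let $x(w)$ be the minimum-effort output, which is unique and continuous by strict convexity.

Within each block, effort increases strictly and without bound along the ray $x+\lambda b^\alpha$, $\lambda\ge0$. There are thus unique continuous functions $\lambda_\alpha(w)>0$ for which $s=x+\sum_\alpha\lambda_\alpha b^\alpha$ satisfies

$$E(s_{N_\alpha})=\kappa(\beta)E(x_{N_\alpha})+\varepsilon\qquad(\alpha=1,\dots,r).$$

Summing over the blocks gives the overhead. Lemma 1 excludes $k_\alpha$ nonpositive entries in block $\alpha$.

A vector of $K^\perp$ with at most one nonzero entry in each block must vanish. This proves the last claim. ∎

## IV. The Antipodal Obstruction

### A. Test Families

**Definition 4 (Test Family).** Let $S$ be the unit sphere of an $r$-dimensional Euclidean space, and let $0\le\ell<m$. A *test family of order $\ell$* is a continuous odd map $\chi:S\to\mathbb R^n\setminus\{0\}$ whose values all have at least $\ell+1$ zero entries. Set

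$$\mu(\chi,K)=\max_{z\in S}\frac{\Gamma(A\chi(z))}{E(\chi(z))}.$$

Since $\Gamma(Ax)$ is the $p$-th power of the $\ell_p$ distance from $x$ to $K$, the number $\mu(\chi,K)$ is continuous in $K$.

We use Borsuk's theorem in the following form [6, §4]. An odd continuous map from the closed unit ball of $\mathbb R^r$ to $\mathbb R^r$, with no zero on the boundary, has odd degree.

**Lemma 2 (Antipodal Obstruction).** *Every test family of order $\ell$ gives $\Pi_\ell(A)\ge1/\mu(\chi,K)$.*

*Proof.* Let $s$ be a section with overhead below $1/\mu$. Choose $T>0$ with $\max E(s)<T^p\le1/\mu$, and put $x(z)=T\chi(z)/\|\chi(z)\|_p$. Then $Ax(z)\in\mathcal T$. The formula

$$G(\lambda z)=s\big(\lambda Ax(z)\big)-\lambda x(z),\qquad z\in S,\quad 0\le\lambda\le1,$$

defines a continuous map from an $r$-dimensional ball into $K$. For $z\in S$, $w=Ax(z)$ and $0\le u\le1$,

$$G(z)-uG(-z)=s(w)-u\,s(-w)-(1+u)x(z).$$

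This vector is nonzero, because $\|s(w)-u\,s(-w)\|_p<(1+u)T$. Thus $G$ is homotopic to an odd map through maps without boundary zeros, so it has odd degree and vanishes somewhere. At a zero, $s$ takes the value $\lambda x(z)$, which stops at least $\ell+1$ actuators. ∎

Good test families are obtained by shrinking a small part of a null vector.

**Lemma 3 (Shrinking a Null Vector).** *Let $0<\beta<1$ and $z\in K\setminus\{0\}$, and suppose $E(z_I)\le\beta E(z)$. Let $x=\theta\odot z$, where $\theta\in[0,1]^n$ equals $1$ outside $I$. Then*

$$\Gamma(Ax)\le E(x)/\kappa(\beta).$$

*Equality implies $E(z_I)=\beta E(z)$ and $x_I=0$. If also $z$ is a positive multiple of $\mathbf 1$, equality implies $\beta\mathbf 1-\mathbf 1_I\in K^\perp$.*

*Proof.* Put

$$R=\Big(\frac{1-\beta}{\beta}\Big)^{1/(p-1)},\qquad t=\frac R{1+R},\qquad \varphi(u)=|u-t|^p-\frac{u^p}{\kappa(\beta)}.$$

From $\beta R^p=(1-\beta)R$ we obtain $\beta\varphi(0)+(1-\beta)\varphi(1)=0$. In particular $\varphi(1)<0<\varphi(0)$.

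For $0<u\le t$, clearly $\varphi(u)<\varphi(0)$. For $t\le u\le1$, the inequality $u-t\le u(1-t)$ gives $\varphi(u)\le u^p\varphi(1)<\varphi(0)$. Therefore

$$E(x-tz)-\frac{E(x)}{\kappa(\beta)}=\sum_i\varphi(\theta_i)|z_i|^p\le\frac{\varphi(0)}{1-\beta}\big(E(z_I)-\beta E(z)\big)\le0 .$$

Since $\Gamma(Ax)\le E(x-tz)$, this proves the bound and the first two equality conditions.

In the equality case, $x-tz$ minimizes $E$ on its fiber, so the gradient of $E$ there lies in $K^\perp$. If $z$ is a positive multiple of $\mathbf 1$, that gradient is proportional to $-t^{p-1}$ on $I$ and $(1-t)^{p-1}$ on $I^c$. It is therefore a positive multiple of $\beta\mathbf 1-\mathbf 1_I$. ∎

### B. The Minimally Redundant Case

**Theorem 1 (Exact Price under Minimal Redundancy).** *Let $r=1$, and let $K$ be spanned by a vector $b$ without zero entries. Then*

$$\Pi_\ell(A)=\kappa\big(\beta_{\ell+1}(b)\big)\quad(0\le\ell\le m),\qquad \Pi(A)=\kappa\big(\beta_2(b)\big).$$

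*Proof.* The upper bounds are Proposition 2. For $\ell=m$, the lower bound is the trivial value $1$.

For $\ell<m$, let $x$ be $b$ with its $\ell+1$ entries of smallest modulus replaced by zero. Apply Lemmas 2 and 3 to the test family $\chi(\pm1)=\pm x$. Finally, $\Pi\ge\Pi_1$. ∎

In [1], the layer $\mathcal L_l$ consists of the orthants in which exactly $l$ signs agree with those of $b$. The budget section with $k=2$ stays in $\mathcal L_n$, in $\mathcal L_{n-1}$, and on the faces between them.

The orthogonal sections of [1] use only $\mathcal L_n$. With signs chosen so that $b>0$, the section $s_C$ selects the positive output on each fiber at which $\frac12\sum_ib_i\ln x_i=C$.

**Corollary 1 (Price of the Orthogonal Sections).** *Under the hypotheses of Theorem 1, the overhead of $s_C$ tends to $\Pi_0(A)=\kappa(\beta_1(b))$ as $C\to-\infty$. For $p=2$, every $s_C$ has overhead at least $2\Pi(A)$.*

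*Proof.* Along the positive part of a fiber, the potential increases strictly from $-\infty$ to $+\infty$. As $C\to-\infty$, the output $s_C(w)$ therefore decreases to the point $y(w)$ at which the fiber enters the orthant. The map $y$ is continuous, so Dini's theorem makes the convergence uniform on $\mathcal T$.

The minimum-effort output $x(w)$ cannot be strictly positive. Hence $y=x+\lambda b$ with $\lambda\ge0$, and Lemma 1 gives $E(y)\le\kappa(\beta_1(b))\Gamma$. Theorem 1 supplies the matching lower bound.

For $p=2$, we have $\Pi_0/\Pi=\beta_2(b)/\beta_1(b)\ge2$. ∎

## V. The Universal Lower Bound

In this section and the next, $S$ is the Euclidean unit sphere of $K$, and

$$0\le\ell<m,\qquad \beta=\frac{\ell+r}{n}\in(0,1).$$

For $r>1$, deleting the $\ell+1$ smallest entries of $z\in S$ is a discontinuous operation, because entries can tie. However, $S$ has dimension $r-1$. After a perturbation of the ranking, at most $r$ nonzero entries tie, and continuity can be restored by shrinking only $r-1$ further entries.

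**Lemma 4 (Continuous Thresholding).** *Let $\rho:S\to\mathbb R^n$ be smooth and even. For almost every $d\in\mathbb R^n$, the scores*

$$h_i(z)=|z_i|\,e^{\rho_i(z)+d_i}$$

*never take the same positive value at $r+1$ indices. For such $d$, let $\tau(z)$ and $\tau'(z)$ be the $(\ell+1)$-th and $(\ell+r+1)$-th smallest scores. Define $\theta=\mathbf 1$ where $\tau'=0$, and elsewhere*

$$\theta_i=\min\left\{1,\frac{(h_i-\tau)_+}{\tau'-\tau}\right\}.\tag{4}$$

*Then $\chi(z)=\theta(z)\odot z$ is a test family of order $\ell$, and $\theta_i=1$ outside any set of $\ell+r$ lowest scores.*

*Proof.* Fix a set $J$ of $r+1$ indices. A positive tie on $J$ means that

$$d_J=\big(u-\ln|z_i|-\rho_i(z)\big)_{i\in J}$$

for some $u\in\mathbb R$ and some $z\in S$ with no zero entry in $J$. These vectors form a smooth image of an $r$-dimensional manifold in $\mathbb R^{r+1}$, which has measure zero. This proves the first claim. It follows that $\tau'>\tau$ whenever $\tau'>0$, so (4) is well defined.

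The map $\chi$ is odd, and it is continuous where $\tau'>0$. Consider a point where $\tau'=0$. If $z_i\ne0$, then $\theta_i=1$ nearby. If $z_i=0$, the bound $|\chi_i|\le|z_i|$ gives continuity.

Every index with $h_i\le\tau$ has $\chi_i=0$, and every index with $h_i\ge\tau'$ has $\theta_i=1$. The latter include an index of highest score, so $\chi(z)\ne0$. ∎

**Theorem 2 (Universal Lower Bound).** *For every $A$ satisfying Assumption 1 and every $0\le\ell<m$,*

$$\Pi_\ell(A)\ge\kappa\Big(\frac{\ell+r}{n}\Big).$$

*Proof.* Fix any smooth even $\rho$. The choice $\rho=0$ suffices here, but Section VI needs the freedom.

For a sequence $\varepsilon\downarrow0$, apply Lemma 4 to $\varepsilon\rho$, choosing $d^\varepsilon$ with $\|d^\varepsilon\|\le\varepsilon^2$. Let $\chi^\varepsilon$ be the resulting test family, and let $z^\varepsilon$ attain $\mu(\chi^\varepsilon,K)$. Order the indices by their scores at $z^\varepsilon$.

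Pass to a subsequence along which this ordering is constant, $z^\varepsilon\to z$, and $\theta^\varepsilon(z^\varepsilon)\to\theta$. Let $I$ consist of the first $\ell+r$ indices. In the limit,

$$|z_i|\le|z_j|\qquad(i\in I,\ j\notin I),\tag{5}$$

so $E(z_I)\le\beta E(z)$. Moreover $\theta=1$ outside $I$, and $x=\theta\odot z\ne0$. Lemma 3 gives

$$\lim\mu(\chi^\varepsilon,K)=\frac{\Gamma(Ax)}{E(x)}\le\frac1{\kappa(\beta)}.\tag{6}$$

Lemma 2 completes the proof. ∎

**Remark 2 (Allocators with Memory).** Suppose that a dynamic allocator tracks every ramp $t\mapsto tw$, with $w\in\mathcal T$ and $0\le t\le1$, and that its final output depends continuously on $w$. The final output is then a section, so the same bounds apply. Discontinuous switching is not covered.

## VI. Classification of the Optimal Designs

### A. Flat Null Vectors

Call $z\in S$ *flat* if all its entries have the same modulus. There are finitely many flat points. To work at one of them, multiply each column $a_i$ by $\operatorname{sign}(z_i)$, so that $\mathbf 1\in K$.

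**Definition 5 (Neutral Sets and Their Cones).** Suppose $\mathbf 1\in K$. A set $I$ of $\ell+r$ indices is *neutral* if $\beta\mathbf 1-\mathbf 1_I\in K^\perp$. For neutral $I$ and $B\subseteq I$ with $|B|=r$, define the closed cone

$$\mathcal C_{I,B}=\{Ay:\ y_I\le0,\ y_B=0,\ y_{I^c}\ge0\}.$$

**Lemma 5 (Covering Forces a Splitting).** *If $\mathbf 1\in K$ and the cones $\mathcal C_{I,B}$ cover $\mathbb R^m$, then $A$ is a balanced block design and every $\beta n_\alpha$ is an integer.*

*Proof.* Consider the full-dimensional polytope

$$Q=\{\eta\in\mathbb R^m:\ \beta-1\le\langle a_i,\eta\rangle\le\beta\ \text{ for all }i\}.$$

Each neutral set determines a vertex $\eta_I$ through $A^T\eta_I=\beta\mathbf 1-\mathbf 1_I$. Its normal cone is

$$\mathcal N_I=\{Ay:\ y_I\le0,\ y_{I^c}\ge0\},$$

which contains every $\mathcal C_{I,B}$. The interior of the normal cone of a vertex is nonempty and meets the normal cone of no other vertex. The covering hypothesis therefore implies that every vertex is some $\eta_I$. By closedness, $\mathcal N_I=\bigcup_B\mathcal C_{I,B}$.

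Take an edge from $\eta_I$ to $\eta_{I'}$, and put $\xi=\eta_{I'}-\eta_I$, so that $A^T\xi=\mathbf 1_I-\mathbf 1_{I'}$. The normal cone of this edge is $\mathcal N_I\cap\xi^\perp$ and has dimension $m-1$. Hence some $\mathcal C_{I,B}\cap\xi^\perp$ has dimension $m-1$.

The cone $\mathcal C_{I,B}$ is generated by $m$ signed columns, indexed by $B^c$, and each has nonpositive inner product with $\xi$. At least $m-1$ of them must therefore be orthogonal to $\xi$. Every index of $I'\setminus I$ lies in $B^c$, and its column is not orthogonal to $\xi$. Thus $|I'\setminus I|=1$, and $A^T\xi$ is a difference of two canonical basis vectors.

The edge directions of $Q$ span $\mathbb R^m$, so such differences span $K^\perp$. Join two indices whenever their difference occurs. Then $K$ consists of the vectors that are constant on each connected component $N_\alpha$ of this graph, and $A$ is a balanced block design. Finally, a neutral set satisfies $\beta n_\alpha=|I\cap N_\alpha|$. ∎

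**Proposition 3 (Strict Improvement).** *Unless $A$ is a balanced block design with every $\beta n_\alpha$ an integer, there is a test family of order $\ell$ with $\mu(\chi,K)<1/\kappa(\beta)$.*

*Proof.* Choose one point from each antipodal pair of flat points. By Lemma 5, in the sign convention of that point, there is a vector $c$ such that $Ac$ lies in no cone $\mathcal C_{I,B}$. Choose a smooth even $\rho$ equal to the corresponding $c$ near each pair. If there are no flat points, take $\rho=0$.

Run the proof of Theorem 2 with this $\rho$, and suppose that $\mu(\chi^\varepsilon,K)\ge1/\kappa(\beta)$ along the whole sequence. Then (6) is an equality, so Lemma 3 gives $E(z_I)=\beta E(z)$. Together with (5), this forces $z$ to be flat.

Replacing $z^\varepsilon$ by $-z^\varepsilon$ if necessary, we may assume that $z$ is the chosen point of its pair, and adopt its sign convention. Lemma 3 further shows that $\theta_I=0$ and that $I$ is neutral.

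Write $z^\varepsilon=\lambda_\varepsilon(\mathbf 1+u^\varepsilon)$, where $\lambda_\varepsilon>0$, $u^\varepsilon\in K$, $\sum_iu_i^\varepsilon=0$ and $u^\varepsilon\to0$. By neutrality, $u^\varepsilon$ sums to zero on both $I$ and $I^c$. The ordering of the scores gives

$$u_i^\varepsilon\le u_j^\varepsilon+O(\varepsilon)\qquad(i\in I,\ j\notin I).$$

Averaging over $j$ bounds the entries in $I$ from above by $O(\varepsilon)$. Averaging over $i$ bounds those in $I^c$ from below by $-O(\varepsilon)$. The two zero sums now imply $u^\varepsilon=O(\varepsilon)$. Consequently the scores at $z^\varepsilon$ are

$$h=\lambda_\varepsilon\big(\mathbf 1+u^\varepsilon+\varepsilon c+O(\varepsilon^2)\big).$$

The vectors $y^\varepsilon=(h-\tau\mathbf 1)/(\lambda_\varepsilon\varepsilon)$ are thus bounded and lie within $O(\varepsilon)$ of $c+K$. Along a subsequence they converge to some $y\in c+K$.

Let $B\subseteq I$ contain the indices in positions $\ell+1,\dots,\ell+r$ of the ordering. Then $y\ge0$ on $B\cup I^c$. For $i\in I$, formula (4) gives

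$$(y_i^\varepsilon)_+=\theta_i^\varepsilon(z^\varepsilon)\,\frac{\tau'-\tau}{\lambda_\varepsilon\varepsilon}\longrightarrow0,$$

because the quotient is bounded and $\theta_i=0$. Hence $y_I\le0$ and $y_B=0$. This places $Ac=Ay$ in $\mathcal C_{I,B}$, contradicting the choice of $c$. ∎

### B. The Equality Cases

**Theorem 3 (Optimal Designs for a Given Number of Stops).** *Let $0\le\ell<m$ and $\beta=(\ell+r)/n$.*

1. *$\Pi_\ell(A)=\kappa(\beta)$ if and only if $A$ is a balanced block design with every $\beta n_\alpha$ an integer.*
2. *The infimum of $\Pi_\ell(A)$ over all full-rank $m\times n$ matrices equals $\kappa(\beta)$ if and only if $\gcd(n,\ell+r)\ge r$.*

*Proof.* For such a block design, apply Proposition 2 with $k_\alpha=\beta n_\alpha$. At most $\sum_\alpha(k_\alpha-1)=\ell$ actuators stop, so the bound of Theorem 2 is an equality. For every other design, Proposition 3 and Lemma 2 give strict inequality.

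The number $\beta n_\alpha$ is an integer exactly when $n_\alpha$ is a multiple of $n/\gcd(n,\ell+r)$. A partition into $r$ such blocks exists exactly when $\gcd(n,\ell+r)\ge r$.

If no such partition exists, Proposition 3 applies to every $r$-dimensional subspace $K$. The test family found for $K$ keeps $\mu$ below a constant smaller than $1/\kappa(\beta)$ on a neighborhood of $K$. Finitely many such neighborhoods cover the Grassmannian, so Lemma 2 gives a uniform gap. ∎

Write $\Pi^\star(m,n)$ for the infimum of $\Pi(A)$ over all full-rank $m\times n$ matrices.

**Theorem 4 (Price of Singularity Avoidance).** *Let $m<n<2m$. Every full-rank $A\in\mathbb R^{m\times n}$ satisfies*

$$\Pi(A)\ge\kappa(2r/n).$$

*Equality holds if and only if $A$ is a balanced block design whose $r$ blocks all have size $n/r$. Moreover, $\Pi^\star(m,n)=\kappa(2r/n)$ if and only if $r$ divides $n$.*

*Proof.* Since $r<m$, the bound follows from $\Pi\ge\Pi_r$ and Theorem 2. For equal balanced blocks, Proposition 2 with all $k_\alpha=2$ gives equality.

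Conversely, suppose equality holds. Then $A$ is a balanced block design by Theorem 3. If the sizes are unequal, some block has $n_\alpha>n/r>2$.

Restrict a regular section to the tasks spanned by the columns of that block, and retain only the outputs in that block. These tasks have the same minimum effort in the block as in the full system. The restriction is therefore a section of the block, with no larger overhead. It never stops two actuators, since any two indices of a block support a nonzero vector of $K^\perp$. Theorem 1 gives $\Pi(A)\ge\kappa(2/n_\alpha)>\kappa(2r/n)$, a contradiction.

Finally, $\gcd(n,2r)\ge r$ is equivalent to $r\mid n$. If this fails, Theorem 3 gives $\Pi^\star\ge\inf_A\Pi_r(A)>\kappa(2r/n)$. ∎

**Remark 3 (Peak Thrust).** Let $m<n<2m$ and $\lambda>0$. Suppose that a continuous regular allocator serves all tasks in $\lambda A[-1,1]^n$ with outputs in $[-1,1]^n$. Rescaling gives, for every $p$, a section of overhead at most $n\lambda^{-p}$. Since $\kappa(2r/n)^{1/p}\to2$ as $p\to\infty$, Theorem 4 forces $\lambda\le1/2$.

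### C. The Remaining Dimensions

**Proposition 4 (Upper Bounds without Divisibility).** *Let $1\le k_\alpha\le n_\alpha$, for $\alpha=1,\dots,r$, be integers with $\sum n_\alpha=n$ and $\sum k_\alpha\le2r$. Then*

$$\Pi^\star(m,n)\le\kappa\big(\min_\alpha k_\alpha/n_\alpha\big).$$

*In particular, $\Pi^\star(m,n)\le\kappa(2/\lceil n/r\rceil)$ whenever $r\le m$.*

*Proof.* Take a balanced block design $A$ with these sizes. Its budget section $s$ stops at most $r$ actuators. For $A'$ in general position and close to $A$, define

$$s'=\bar s+(A')^+(A-A')\bar s .$$

Then $A's'(w)=w$. As $A'\to A$, the maps $s'$ converge to $\bar s$ uniformly on compact sets, and the unit task balls of $A'$ converge to $\mathcal T$.

On a fixed compact neighborhood of $\mathcal T$, the $(r+1)$-th smallest modulus among the entries of $\bar s$ has a positive minimum. Thus $s'$ eventually stops at most $r$ actuators, and it is regular by general position. Its overhead converges to that of $s$. Let $\varepsilon\downarrow0$ in Proposition 2.

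For the last claim, use nearly equal blocks and $k_\alpha=2$. ∎

Blocks of size one become nearly vanishing columns of $A'$. Designs that use them are poorly conditioned near reversals, which the price does not measure.

## VII. Summary: The Price of Singularity Avoidance

The results separate three costs, for $1<p<\infty$ and full-rank $A$.

1. *Remaining in One Orthant:* The price is at least $\kappa(r/n)$, for every redundancy.
2. *Allowing $\ell<m$ Simultaneous Stops:* The price is at least $\kappa((\ell+r)/n)$, with the equality cases of Theorem 3.
3. *Avoiding Rank Loss:* For $r<m$, the price is at least $\kappa(2r/n)$.

In the first and third cases, equality holds exactly for balanced designs with $r$ equal blocks.

Table I evaluates the results for a six-dimensional wrench and aerodynamic power, where $\kappa(\beta)=\sqrt{1+((1-\beta)/\beta)^2}$. The singularity-free upper bounds for $n=10$ and $n=11$ use Proposition 4. The pairs $(k_\alpha,n_\alpha)$ are $(1,1),(1,1),(3,4),(3,4)$ for $n=10$, and four copies of $(1,1)$ together with $(6,7)$ for $n=11$. The single-orthant upper bounds use Proposition 2 with all $k_\alpha=1$.

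**Table I.** Infimum of the worst-case power factor over all designs, for $m=6$ and $p=3/2$. Ranges are proved lower and upper bounds.

| Actuators $n$ | Singularity-free | Confined to one orthant |
|---|---|---|
| 7 | $\sqrt{29}/2\approx2.69$ | $\sqrt{37}\approx6.08$ |
| 8 | $\sqrt2\approx1.41$ | $\sqrt{10}\approx3.16$ |
| 9 | $\sqrt5/2\approx1.12$ | $\sqrt5\approx2.24$ |
| 10 | 1.03 to 1.06 | 1.80 to 2.24 |
| 11 | 1.004 to 1.014 | 1.56 to 2.24 |
| 12 | $1$ | $\sqrt2\approx1.41$ |

## VIII. Conclusions

With fewer than $2m$ actuators, continuous singularity avoidance has a multiplicative power cost that no choice of allocator or allocation matrix removes. When $r$ divides $n$, the least cost is given by a closed formula. The systems that achieve it are exactly the direct sums of equal balanced copies of the minimally redundant system of [1]. A near-optimal allocator for them lets at most one actuator in each copy reverse at a time.

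The exact value of $\Pi^\star(m,n)$ remains open when $r<m$ does not divide $n$. For $p=2$, the results place it strictly above $n/(2r)$ and at most at $\lceil n/r\rceil/2$. It is also open how the optimum changes when $A$ is restricted to a prescribed family of airframes.
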